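# Differential Privacy for Collaborative Bandits from Three Density Ratios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a collaborative bandit, one user's feedback changes the recommendations made to the others, which makes that feedback hard to protect. Wang et al. (RecSys 2020) proposed DP-CoLin for this problem. They stated that it is $\epsilon$-differentially private and gave a regret bound whose privacy term depends on the user graph.

We give a short, self-contained proof of privacy and regret for this algorithm. It consists of one rank-one update and three ratios of densities, and it uses no self-normalized inequality, composition theorem, or concentration bound for Laplace sums. One term of the published regret bound is false as printed, because it omits a dependence on the dimension and the regularizer. We prove the bound with that term corrected and the other constants intact, show that the added dependence is necessary, and recover the printed inequality when the horizon is large and the failure probability small.

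**CCS CONCEPTS:** Security and privacy → Privacy protections; Theory of computation → Online learning algorithms.

**KEYWORDS:** Differential privacy; collaborative bandits; likelihood ratios

## 1 INTRODUCTION

A recommender that shares observations among connected users can learn faster than one that treats them separately. Sharing also lets an observer learn about one person's clicks from what other people are shown. To limit this leak, Wang et al. [17] perturb the reward statistic of the CoLin algorithm [18] with tree-based noise. The noise scale is set by a sensitivity $\Delta$ that is read off the user graph.

Their main result, Theorems 1 and 2 of [17], says that the resulting algorithm is $\epsilon$-differentially private and that, with probability at least $1-\delta$,

$$
R(T)\le 2\sqrt{2T\Gamma_T}\,\Big(\sqrt\lambda\,\|\vartheta^*\|+\sqrt{\Gamma_T+2\log(1/\delta)}+\nu\Big). \tag{1}
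$$

Here $\lambda$ is the regularizer, $\Gamma_T$ is defined in Eq (3), and the privacy term $\nu$ is printed as

$$
\nu_0=\frac{\Delta}{\epsilon}\log^{1.5}T\,\log\frac1\delta .
$$

In this work we analyze the algorithm by comparing densities. A *shift* of the noise density gives privacy. A *dilation* of it bounds the size of the noise. A ratio of two *one-dimensional normal* densities bounds the estimation error, and this ratio comes out of the same rank-one update that sums the exploration bonuses.

We prove privacy as stated. For $N$ users with $d$ features each, we prove Eq (1) with

$$
\nu_*=\frac{2m\Delta}{\epsilon\sqrt\lambda}\Big((dN+1)\,m\log 2+\log\frac2\delta\Big),\qquad m=\lceil\log_2T\rceil . \tag{2}
$$

We do not prove Eq (1) with $\nu_0$ for all parameters, because that statement is false. No private algorithm satisfies it for all parameters, and DP-CoLin violates it even when $\lambda=1$. Section 4.2 states these counterexamples and gives a range in which the printed inequality does follow. The whole proof of the guarantee is in Section 4.1.

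## 2 RELATED WORK

**Collaborative and linear bandits.** CoLin [18] and GOBLin [4] are linear bandits in dimension $dN$. The standard analysis, due to Abbasi-Yadkori et al. [1], combines a self-normalized inequality, optimism, and a determinant potential. We use their optimism and potential arguments and write them out.

Following the squared estimation error round by round is the approach of Dani et al. [8]. Our Eq (6) is a form of a known identity for online ridge regression [3, 19]. Chen et al. [7] also derive self-normalized bounds from deterministic regression guarantees.

The closest work, and the shortest derivation of the confidence ellipsoid that we know, is by Kirschner et al. [12]; see also [11]. They mix likelihood ratios over a prior, apply Bayes' rule, and insert the multivariate Gaussian posterior. They also show that the mixture factors over rounds. Our martingale is theirs in factored form. We read its factors directly from the rank-one update, which the regret proof needs anyway, so the prior, the posterior and the mixing argument drop out.

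**Differential privacy.** Differential privacy and its proof by shifting a density are due to Dwork et al. [9]. The tree mechanism comes from [5, 10]. Laplace noise for Euclidean sensitivity appears in [6], and Smith and Thakurta [15] used it in a tree, with error of order dimension times $\log^2T$.

Neel and Roth [13] and Shariff and Sheffet [14] combine the tree with LinUCB. Both rely on a separate self-normalized bound, and the confidence radius in [14] contains a noise norm of the kind used here. Azize and Basu [2] report a different error in the regret analysis of [13]. Other algorithms achieve a smaller privacy cost under approximate joint privacy [20].

The text of [17] available to us omits its appendix. Our comparison is therefore with the route set out by its Lemmas 1 and 2, and with the proofs cited above.

## 3 PRELIMINARIES

Unmarked norms are Euclidean, $\|x\|_A^2=x^\top Ax$, and unmarked logarithms are natural.

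### 3.1 Collaborative Contextual Bandits

There are $N$ users with unknown parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$. We stack them into $\vartheta^*\in\mathbb R^D$, where $D=dN$. A known matrix $W$, with rows $W_u$, describes the users' influence on one another.

In round $t=1,\dots,T$, with $T\ge2$, a user $u_t$ arrives with a finite set of arms. Each arm has a context $c\in\mathbb R^d$ with $\|c\|\le L$, and its feature is

$$
x=(w_{u_t1}c,\dots,w_{u_tN}c)\in\mathbb R^D,\qquad \|x\|=\|W_{u_t}\|\,\|c\|\le\Delta:=L\max_u\|W_u\| .
$$

Users and contexts are public. They may be fixed in advance or be functions of earlier recommendations.

The learner picks an arm $a_t$ with feature $x_t$ and receives $r_t=x_t^\top\vartheta^*+\xi_t$. Given the past and $x_t$, the noise $\xi_t$ is $N(0,\sigma^2)$. The regret is $R(T)=\sum_t(x_t^*-x_t)^\top\vartheta^*$, where $x_t^*$ is the best available feature. Put

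$$
\Gamma_t=D\log\Big(1+\frac{\sum_{s\le t}\sum_{j=1}^N w_{u_sj}^2}{\lambda D}\Big). \tag{3}
$$

We make the customary normalizations that Eq (1) leaves implicit: $L\le1$, $0<\sigma\le1$, and all mean rewards lie in $[-1,1]$. As in [17], the algorithm uses $\|\vartheta^*\|$. A public upper bound may replace it throughout.

### 3.2 Differential Privacy

A reward table lists a reward $r_t(a)$ for every round and arm. Two tables are *neighbors* if they differ in only one round, and there by at most $1$ in each entry. This includes the neighboring reward sequences of [17], with the same unit bound on reward differences.

**Definition 1 (Differential Privacy [9]).** An algorithm is $\epsilon$-differentially private if replacing the table by a neighbor multiplies the probability of any set of arm sequences by at most $e^\epsilon$.

### 3.3 Density Ratios

If $X$ has a positive density $f$ and $g$ is another density, then $g(X)/f(X)$ has mean one.

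We also use Ville's inequality [16]: a nonnegative supermartingale $M_1,\dots,M_T$ with $M_1=1$ reaches a level $K>0$ with probability at most $1/K$. This is Markov's inequality for the process stopped when it first reaches $K$.

## 4 DIFFERENTIALLY PRIVATE COLIN

### 4.1 Global Differential Privacy for CoLin

A *node* is a dyadic interval $J=\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\{1,\dots,T-1\}$. Every round lies in at most $m$ nodes. The binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into a set $\mathcal P_t$ of at most $m$ nodes.

Each node receives independent noise $Z_J\in\mathbb R^D$. Wang et al. prescribe Laplace noise and Euclidean sensitivity without writing out the vector distribution. We use the Laplace density that matches this sensitivity:

$$
f_h(z)=c_D\,h^{-D}e^{-\|z\|/h},\qquad h=m\Delta/\epsilon,
$$

where $c_D$ depends only on $D$. Fix $\lambda>0$, $\delta\in(0,1)$ and any $\nu\ge\nu_*$, and set

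$$
\alpha_t=\sqrt\lambda\,\|\vartheta^*\|+\sqrt{\Gamma_t+2\log(2/\delta)}+\nu . \tag{4}
$$

**Algorithm 1 (DP-CoLin [17], with radius (4)).** For $t=1,\dots,T$:

1. Set $A_t=\lambda I+\sum_{s<t}x_sx_s^\top$ and $\hat\vartheta^p_t=A_t^{-1}\sum_{J\in\mathcal P_t}B_J$.
2. Play the arm maximizing the index $x^\top\hat\vartheta_t^p+\alpha_t\|x\|_{A_t^{-1}}$, breaking ties in a fixed order. Observe $r_t$.
3. For every node $J$ ending at $t$, store $B_J=\sum_{s\in J}x_sr_s+Z_J$.

Thus $\hat\vartheta_t^p=A_t^{-1}(b_t+\eta_t)$, where $b_t=\sum_{s<t}x_sr_s$ and $\eta_t=\sum_{J\in\mathcal P_t}Z_J$.

#### 4.1.1 Privacy Analysis

**Theorem 1 (Privacy of DP-CoLin).** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* The values stored before round $t$ determine $a_t$ and $x_t$, by a rule that does not involve the reward table. Taking the nodes in the order in which they are stored, the joint density of $(B_J)$ at a point $(\beta_J)$ is therefore

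$$
\prod_J f_h\Big(\beta_J-\sum_{s\in J}x_s\,r_s(a_s)\Big),
$$

where $a_s$ and $x_s$ are functions of $(\beta_J)$ alone. Passing to a neighboring table shifts the argument of at most $m$ factors, each by a vector of norm at most $\Delta$. The density changes by a factor of at most $e^{m\Delta/h}=e^\epsilon$. Integrate over the points that produce an arm sequence in the given set. ∎

#### 4.1.2 Regret Analysis

Write $q_t=x_t^\top A_t^{-1}x_t$.

**Lemma 1 (Potential and Confidence Bound).** *For every $t\le T$,*

$$
\sum_{s\le t}\log(1+q_s)\le\Gamma_t . \tag{5}
$$

*With probability at least $1-\delta$, we also have $\|\hat\vartheta_t^p-\vartheta^*\|_{A_t}\le\alpha_t$ for all $t\le T$.*

*Proof.* **The update.** The matrix $A_{t+1}A_t^{-1}=I+x_tx_t^\top A_t^{-1}$ multiplies $x_t$ by $1+q_t$, and its other eigenvalues are $1$. Hence the left side of Eq (5) equals $\log\det(A_{t+1}/\lambda)$. By the AM–GM inequality for the eigenvalues, this is at most $D\log\big(\operatorname{tr}A_{t+1}/(\lambda D)\big)\le\Gamma_t$.

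Let $e_t=A_t^{-1}b_t-\vartheta^*$, $p_t=x_t^\top e_t$ and $Q_t=\|e_t\|_{A_t}^2$, so that $Q_1=\lambda\|\vartheta^*\|^2$. The definitions give

$$
A_{t+1}e_{t+1}=A_te_t+\xi_tx_t=A_{t+1}e_t+(\xi_t-p_t)x_t .
$$

By the eigenvector relation above, $e_{t+1}=e_t+\frac{\xi_t-p_t}{1+q_t}A_t^{-1}x_t$. Taking the inner product with $A_te_t+\xi_tx_t$ yields

$$
Q_{t+1}-Q_t=p_t\xi_t+\frac{(\xi_t-p_t)(p_t+q_t\xi_t)}{1+q_t}=\xi_t^2-\frac{(\xi_t-p_t)^2}{1+q_t}. \tag{6}
$$

**Reward noise.** Eq (6) says that

$$
\frac{1}{\sqrt{1+q_t}}\exp\Big(\frac{Q_{t+1}-Q_t}{2\sigma^2}\Big)
=\frac{\text{density of }N\big(p_t,\sigma^2(1+q_t)\big)\text{ at }\xi_t}{\text{density of }N(0,\sigma^2)\text{ at }\xi_t}. \tag{7}
$$

Both $p_t$ and $q_t$ are determined before $\xi_t$ is drawn. So this ratio has conditional mean one, and the running products of these ratios form a martingale. With probability at least $1-\delta/2$ they all stay below $2/\delta$. Taking logarithms and using Eq (5) and $\sigma\le1$, we get

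$$
Q_t\le\lambda\|\vartheta^*\|^2+\Gamma_t+2\log(2/\delta)\qquad\text{for all }t\le T.
$$

**Privacy noise.** The ratio $f_{2h}(Z_J)/f_h(Z_J)=2^{-D}e^{\|Z_J\|/(2h)}$ also has mean one. The triangle inequality and independence give $\mathbb E\,e^{\|\eta_t\|/(2h)}\le2^{mD}$. By Markov's inequality and Eq (2),

$$
\mathbb P\big(\|\eta_t\|>\sqrt\lambda\,\nu_*\big)\le 2^{mD}\cdot2^{-m(D+1)}\cdot\frac\delta2\le\frac{\delta}{2T}.
$$

Outside all these failure events, whose total probability is at most $\delta$, the relation $A_t\succeq\lambda I$ gives

$$
\|\hat\vartheta_t^p-\vartheta^*\|_{A_t}\le\sqrt{Q_t}+\|\eta_t\|_{A_t^{-1}}\le\sqrt{Q_t}+\nu_*\le\alpha_t .\qquad∎
$$

**Theorem 2 (Regret of DP-CoLin).** *For every $\nu\ge\nu_*$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
R(T)\le\alpha_T\sqrt{6T\Gamma_T}.
$$

*If $\delta\le1/8$ or $\Gamma_T\ge5$, this implies Eq (1) with exactly the constants shown there.*

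*Proof.* On the event of Lemma 1, Cauchy–Schwarz and the choice of $x_t$ give

$$
x_t^{*\top}\vartheta^*\le x_t^{*\top}\hat\vartheta_t^p+\alpha_t\|x_t^*\|_{A_t^{-1}}
\le x_t^\top\hat\vartheta_t^p+\alpha_t\sqrt{q_t}
\le x_t^\top\vartheta^*+2\alpha_t\sqrt{q_t}.
$$

The regret of round $t$ is also at most $2$, and $1\le\alpha_t\le\alpha_T$. Its square is therefore at most

$$
4\alpha_T^2\min(1,q_t)\le4\alpha_T^2\log_2(1+q_t)\le6\alpha_T^2\log(1+q_t).
$$

Cauchy–Schwarz over the rounds and Eq (5) prove the first claim.

Under either extra condition, $\Gamma_T+2\log(1/\delta)\ge6\log2$. Hence $\Gamma_T+2\log(2/\delta)\le\frac43\big(\Gamma_T+2\log(1/\delta)\big)$. Since $\sqrt6\cdot\sqrt{4/3}=2\sqrt2$, Eq (1) follows. ∎

**Remark (other noise distributions).** The proof also covers conditionally $\sigma$-sub-Gaussian reward noise, such as that of clicks. The ratio in Eq (7) is the average of $\exp\big((\mu\xi_t-\mu^2/2)/\sigma^2\big)$ over $\mu\sim N(p_t,\sigma^2q_t)$, so its conditional mean is at most one.

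Theorem 2 also holds unchanged if each $Z_J$ has independent Laplace coordinates of scale $h$: apply the dilation to $\|Z_J\|_1\ge\|Z_J\|$. For that noise, the proof of Theorem 1 requires $\Delta$ to bound the $\ell_1$ norm of the features.

The dependence on the user graph is the one identified in [17]. For $W=I$ we have $\Delta=L$. For uniform influence, $w_{ij}=1/N$, we have $\Delta=L/\sqrt N$, so the privacy term of Algorithm 1 is smaller by a factor of $\sqrt N$.

### 4.2 The Published Privacy Term

The regret proof uses the tree only through the estimate $\|\eta_t\|_{A_t^{-1}}\le\nu$. Lemma 2 of [17] allots at most $\nu_0$ to this contribution. If that estimate is granted, the proof above gives the printed inequality. For $\delta\le1/8$,

$$
\frac{\nu_*}{\nu_0}=O\Big(\frac{D\sqrt{\log T}}{\sqrt\lambda\,\log(1/\delta)}+\frac1{\sqrt{\lambda\log T}}\Big), \tag{8}
$$

so Theorem 2 applies with $\nu=\nu_0$ in the following range.

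**Corollary 1 (The Printed Inequality).** *There is an absolute constant $C$ with the following property. Suppose that $\delta\le1/8$, $\lambda\log T\ge C$ and $\log(1/\delta)\ge CD\sqrt{(\log T)/\lambda}$. Then, for every $\epsilon$ and $W$, Algorithm 1 with $\nu=\nu_0$ is $\epsilon$-differentially private and satisfies Eq (1) as printed, with probability at least $1-\delta$.*

For example, this covers $\delta=1/T$ once $\log T$ exceeds a constant multiple of $D^2/\lambda$. The next two results show that some restriction is unavoidable. The first holds however the tree mechanism is interpreted.

**Proposition 1 (The Regularizer Cannot Be Omitted).** *No $\epsilon$-differentially private algorithm satisfies Eq (1) with $\nu=\nu_0$ for all parameter values.*

*Proof.* Take $d=N=1$, $W=(1)$, $L=\epsilon=1/T$, $\lambda=1/T^2$ and $\delta=1/10$. The two arms are $\pm L$, and $\vartheta^*$ is either $T/2$ or $-T/2$. The mean rewards are $\pm1/2$, and the printed bound is $O(\sqrt T\log^2T)$.

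Use the same reward noise in both instances. Their reward tables are then joined by a chain of $T$ neighboring steps. So their distributions on arm sequences satisfy $\mathbb P_+\le e^{\epsilon T}\,\mathbb P_-=e\,\mathbb P_-$.

Let $E$ be the event that arm $+L$ is played at least $T/2$ times. Then $\mathbb P_-(E)+\mathbb P_+(E^c)\ge1/e$. In one of the two instances, therefore, $R(T)\ge T/2$ with probability at least $1/(2e)>\delta$. For large $T$ this contradicts the printed bound. ∎

**Proposition 2 (The Dimension Cannot Be Omitted).** *DP-CoLin with the published radius violates Eq (1) with $\nu=\nu_0$, even when $\lambda=L=\|\vartheta^*\|=1$. This holds both for the noise $f_h$ and for independent Laplace coordinates of scale $h$.*

*For the noise $f_h$, Theorem 2 becomes false if $\nu_*$ is multiplied by $D^{-\kappa}$ or by $\lambda^{\kappa}$, for any fixed $\kappa>0$, even if further powers of $\log T$ are allowed.*

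The proof is in the Appendix.

One logarithmic gap remains. By Eq (8), $\nu_*=O(D\nu_0/\sqrt\lambda)$ whenever $\delta\le\min\big(1/8,e^{-\sqrt{\log T}}\big)$. When $\delta$ is fixed and $T$ grows, however, $\nu_*$ is of order $\log^2T$, while $\nu_0$ is of order $\log^{1.5}T$. We do not determine whether the regret bound needs this extra $\sqrt{\log T}$.

## 5 GENERAL FRAMEWORK AND APPLICATION TO GOBLIN

Section 4.1 never assumes that $W$ is stochastic or nonnegative, so GOBLin [4] needs no separate proof. Let $G$ be the $N\times N$ identity plus the Laplacian of the user graph. Take $W=G^{-1/2}$ and $\vartheta^*=(G^{1/2}\otimes I_d)(\theta_1,\dots,\theta_N)$. The mean reward of context $c$ for user $u$ is then $c^\top\theta_u$, and Theorems 1 and 2 apply with

$$
\Delta=L\max_u\sqrt{(G^{-1})_{uu}},\qquad
\|\vartheta^*\|^2=\sum_i\|\theta_i\|^2+\sum_{\{i,j\}\text{ an edge}}\|\theta_i-\theta_j\|^2 .
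$$

## 6 CONCLUSION

The privacy and regret guarantees of DP-CoLin follow from a rank-one update, three density ratios, and optimism. The published regret inequality holds once its privacy term is replaced by Eq (2), and the powers of $dN$ and $\lambda$ in that term cannot be improved for this algorithm. We have not treated the locally private variants in [17].

## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. In *NIPS*.

[2] A. Azize and D. Basu. 2023. Concentrated differential privacy for bandits. arXiv:2309.00557.

[3] K. S. Azoury and M. K. Warmuth. 2001. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

[4] N. Cesa-Bianchi, C. Gentile, and G. Zappella. 2013. A gang of bandits. In *NIPS*.

[5] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and continual release of statistics. *ACM TISSEC* 14, 3.

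[6] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. 2011. Differentially private empirical risk minimization. *JMLR* 12.

[7] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. 2026. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

[8] V. Dani, T. P. Hayes, and S. M. Kakade. 2008. Stochastic linear optimization under bandit feedback. In *COLT*.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

[10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. 2010. Differential privacy under continual observation. In *STOC*.

[11] H. Flynn, D. Reeb, M. Kandemir, and J. Peters. 2023. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. arXiv:2309.14298.

[12] J. Kirschner, A. Krause, M. Meziu, and M. Mutný. 2025. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.

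[13] S. Neel and A. Roth. 2018. Mitigating bias in adaptive data gathering via differential privacy. arXiv:1806.02329.

[14] R. Shariff and O. Sheffet. 2018. Differentially private contextual linear bandits. In *NeurIPS*.

[15] A. Smith and A. Thakurta. 2013. (Nearly) optimal algorithms for private online learning in full-information and bandit settings. In *NIPS*.

[16] J. Ville. 1939. *Étude critique de la notion de collectif*. Gauthier-Villars.

[17] H. Wang, Q. Zhao, Q. Wu, S. Chopra, A. Khaitan, and H. Wang. 2020. Global and local differential privacy for collaborative bandits. In *RecSys*, 150–159.

[18] Q. Wu, H. Wang, Q. Gu, and H. Wang. 2016. Contextual bandits in a collaborative environment. In *SIGIR*.

[19] F. Zhdanov and V. Vovk. 2009. Competing with Gaussian linear experts. arXiv:0910.4683.

[20] X. Zhou. 2026. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644.

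## APPENDIX: PROOF OF PROPOSITION 2

This appendix is not used in the proofs of Theorems 1 and 2.

**Noise moments.** Both noise distributions are symmetric. For every unit vector $v$ they satisfy

$$
\mathbb E(v^\top Z)^2=\tau^2,\qquad \mathbb E(v^\top Z)^4\le6\tau^4 .
$$

For Laplace coordinates, $\tau^2=2h^2$ and the fourth moment is $3\tau^4\big(1+\sum_iv_i^4\big)$. For $f_h$, the length $\|Z\|/h$ has the Gamma distribution of shape $D$, and the direction is independent and uniform. This gives $\tau^2=(D+1)h^2$ and fourth moment $3(D+1)(D+3)h^4$.

**The instance.** Let $k$ be large and even. Take $T=k^3$, $N=L=1$, $W=(1)$, $d=k+1$, $\delta=10^{-3}$ and $\lambda\in\{1,1/T\}$. Let $\vartheta^*$ be a unit vector and $H$ its orthogonal complement.

Choose a finite set $V$ of unit vectors in $H$ such that $\max_{v\in V}v^\top y\ge\|y\|/2$ for all $y\in H$. In every round the arms are the good arm $\vartheta^*$ and the bad arms $\rho v$ for $v\in V$, where $\rho=\sqrt{k\lambda/T}$. Thus $R(T)$ is the number of bad plays. Choose $\epsilon$ so that $\tau=48\sqrt{\lambda T}/k$.

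We claim that any deterministic radii $0\le\alpha_t\le\sqrt T/4$ give

$$
\mathbb P\big(R(T)\ge T/800\big)\ge1/800>\delta . \tag{9}
$$

**A bad arm often has a large index.** Fix an even $t>T/2$. The partition $\mathcal P_t$ contains the singleton $\{t-1\}$. Its noise $Z$ is independent of the pair $(A_t,y)$, where $y=b_t+\eta_t-Z$. Condition on this pair.

The matrix $A_t$ preserves $H$, and its trace on $H$ is at most $k\lambda+\rho^2T=2k\lambda$. So some number $\ell\ge k/2$ of its eigenvalues on $H$ are at most $4\lambda$. Let $P$ be the orthogonal projection onto the corresponding eigenvectors. Since bonuses are nonnegative, some bad arm has index at least $\rho\|P(y+Z)\|/(8\lambda)$.

The variable $X=\|PZ\|^2$ has mean $\ell\tau^2$ and second moment at most $6\ell^2\tau^4$. The Paley–Zygmund inequality states that $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$. Hence $\|PZ\|\ge\sqrt k\,\tau/2$ with probability at least $1/24$.

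At least one of $\|P(y+Z)\|$ and $\|P(y-Z)\|$ is as large as $\|PZ\|$. By the symmetry of $Z$, with probability at least $1/48$ some bad arm has index at least

$$
\frac{\rho\sqrt k\,\tau}{16\lambda}=3 .
$$

**The good arm has a small index.** Let $n$ be the number of good plays before round $t$, and write $\vartheta^{*\top}(b_t+\eta_t)=n+\zeta$. The term $\zeta$ is a martingale sum of reward noises plus one coordinate of $\eta_t$, so $\mathbb E\zeta^2\le2T+2m\tau^2$. Hence $|\zeta|\le T/4$ with probability $1-o(1)$, uniformly in $t$. If also $n\ge T/4$, the good arm has index

$$
\frac{n+\zeta}{\lambda+n}+\frac{\alpha_t}{\sqrt{\lambda+n}}\le\frac52<3 .
$$

If instead $n<T/4$, then $R(T)>T/4$. This has probability at most $4\,\mathbb ER(T)/T$.

**Summation.** There are $T/4$ even rounds after $T/2$, so

$$
\mathbb ER(T)\ge\frac T4\Big(\frac1{48}-o(1)-\frac{4\,\mathbb ER(T)}T\Big).
$$

Thus $\mathbb ER(T)\ge T/400$ for large $k$. Since $R(T)\le T$, Eq (9) follows.

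**Comparison with the bounds.** For both values of $\lambda$ we have $\Gamma_T=O(T^{1/3}\log T)$.

For $\lambda=1$, the relation $m/\epsilon=h\le\tau$ gives $\nu_0=O(T^{1/6}\sqrt{\log T})$. The published radius is then below $\sqrt T/4$, and the printed regret bound is $O(T^{5/6}\log T)$. This contradicts Eq (9).

For the noise $f_h$, the relation $h=\tau/\sqrt{D+1}$ gives $\nu_*=O(T^{1/3}\log T)$ for both values of $\lambda$. Multiply $\nu_*$ by $D^{-\kappa}$ when $\lambda=1$, or by $\lambda^\kappa$ when $\lambda=1/T$, and by any fixed power of $\log T$. The radius stays below $\sqrt T/4$, while the resulting regret bound is $o(T)$. This again contradicts Eq (9). ∎
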